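\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\title{\textbf{Factor Splitting in Bayesian Factor Analysis with Spike-and-Slab Sparsity: A Sharp Threshold for Rank Consistency at Dimension $n\log n$}}
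\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine where the posterior on the number of factors concentrates when the sample size $n$ and the dimension $p$ both grow. The data follow a Gaussian factor model with $q$ pervasive factors and unknown, unequal idiosyncratic variances. The prior belongs to a spike-and-slab class that includes Dirichlet process column clustering. Suppose that $p/(n\log n)\to c\in(0,\infty)$ and that the prior bounds the inclusion probabilities and score variances away from zero. Then the posterior selects a number $k$ of columns that minimises $2cD_k+k$, where $D_k$ is the smallest Kullback--Leibler divergence between the law of the true loadings and a linear image of $k$ prior columns. This yields a sharp threshold $c^*$. Below it the posterior rank is consistent. Above it the posterior splits the true factors into extra columns with almost linearly dependent scores, the true rank has exponentially small posterior probability, and the posterior of the covariance matrix is inconsistent in relative operator norm. No fixed hyperprior on the slab variance prevents the overfitting. With spike mass $0.9$, the threshold is finite whenever more than $15.3\%$ of the true loadings are non-zero. Under a fully hierarchical prior with a Gaussian slab, loadings that are not sub-Gaussian make the posterior use every available column once $c$ is large. Among fixed loading priors in the class with finite variance, only the centred Gaussian has $c^*=\infty$ for every truth. Removing a set of scores of exponentially small prior probability restores rank consistency however large $p$ is. We also disprove the overfitting conjecture of Bhattacharya and Bhattacharya (2026) in its original form.
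\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

A factor model explains the dependence among $p$ variables through a few latent scores. For independent observations $Y_1,\dots,Y_n\in\R^p$ it reads
\begin{equation}
\label{eq:model}
Y_i=FX_i+\varepsilon_i,\qquad X_i\sim\N_K(0,V),\qquad \varepsilon_i\sim\N_p(0,\Psi),
\end{equation}
where $F\in\R^{p\times K}$ and the matrices $V$ and $\Psi$ are diagonal. The covariance is $\Sigma=FVF^\top+\Psi$. Since \citet{west2003}, a standard Bayesian analysis with $p\gg n$ has placed spike-and-slab priors on the entries of $F$. The number of factors is then read from the posterior.

\citet{bb2026} combine this prior with a Dirichlet process that merges redundant columns of $F$. For known $\Psi$ and $p\log n=o(n)$ they show that the posterior does not underestimate the rank, and they conjecture that it does not overestimate it. They apply the model to gene expression data with $n=97$ and $p=1213$. As their most important open problem they name a hierarchical treatment of the slab variance, because of its bearing on the reliability of the estimated rank. The underlying question is whether the posterior number of factors can be trusted at the dimensions where such models are used.

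We answer this question for pervasive factors, meaning factors that load on a positive fraction of the variables. The Dirichlet process handles one kind of redundancy, namely columns with equal loadings. There is a second kind: columns with different loadings and almost equal \emph{scores}. A rough calculation shows why it matters. Take one factor with $d$ non-zero loadings and deal these out between two columns. There are $2^d$ ways to do so. If the spike mass is $\pi_0$, the additional zeros cost a factor $\pi_0^p$. The two score vectors in $\R^n$ must lie within bounded distance of each other, which costs about $n^{-n/2}$. The split model should therefore win when
\[
d\log2>p\log(1/\pi_0)+\tfrac12n\log n .
\]

Our main result gives the exact form of this competition, over all possible ways of using extra columns. Let $q$ be the true number of factors, and let $\nu$ be the law of a row of the true loading matrix. Let $D_k$ be the smallest Kullback--Leibler divergence from $\nu$ to the law of $Af$, where $f\in\R^k$ is a row drawn from the prior and $A$ is a $q\times k$ matrix. Theorem~\ref{thm:main} shows that, for $p\gg n$, the posterior number of factors concentrates on the minimisers of
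\begin{equation}
\label{eq:criterion}
D_k+(k-q)\,\frac{n\log n}{2p}.
\end{equation}
Theorem~\ref{thm:small} proves consistency when $\log n\ll p=O(n)$. Together they give a sharp threshold at $p=c^*n\log n$. The failure above the threshold is not caused by weak signal. The data matrix has $q$ singular values of order $\sqrt{np}$, and all the others are $O(\sqrt p)$.

Three consequences concern the choice of prior. First, \eqref{eq:criterion} does not involve the slab variance, so a hyperprior on that variance does not help. Second, giving every column its own unknown inclusion probability does not help either, and for heavy-tailed loadings the posterior then fills the whole dictionary. Third, the effect is not special to the spike. Every fixed non-Gaussian loading prior with finite variance in our class splits some truth.

Section~\ref{sec:related} compares these results with earlier work. Section~\ref{sec:model} states the model and the assumptions, and Section~\ref{sec:main} proves the main results. Section~\ref{sec:which} identifies priors for which splitting occurs, and Section~\ref{sec:cure} gives a remedy. Section~\ref{sec:conj} treats the conjecture of \citet{bb2026} under its original assumptions. Section~\ref{sec:discussion} concludes.

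\section{Related Work and Distinction from Existing Results}
\label{sec:related}

\subsection{Rank Consistency under Strong Sparsity}

\citet{pati2014} proved contraction of the posterior of $\Sigma$ with $p\gg n$. \citet{gao2015}, \citet{ohn2022} and \citet{ohn2023} proved consistency of the posterior number of factors. These results use isotropic noise and priors calibrated to the dimension, and they require the number of non-zero loadings per factor to be $o(n)$. In our setting that number is proportional to $p$, and the threshold lies outside their range.

\subsection{Fixed Dimension and Spurious Columns}

For fixed $p$ and smooth priors, \citet{drton2025} compute the learning coefficients that govern the marginal likelihood of an overfitted factor model. In sparse models a column with one non-zero entry can be absorbed into $\Psi$, and \citet{fs2025} remove such spurious columns by post-processing. The extra columns found here are of another kind. Each contributes a singular value of order $\sqrt p$ to $F$, as a true factor does. The term factor splitting comes from the literature on overextraction \citep{wood1996}.

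\subsection{Many Loadings per Factor}

The closest work is that of \citet{ma2020}. They showed that diffuse independent priors inflate the magnitude of the loadings when a factor has more than $n$ of them. They traced this to the weak control that a Gaussian prior exerts on the scores, and proposed orthonormal scores as a remedy. Their consistency theory takes the number of factors, or the sparsity pattern, as known. We show that the same weakness changes the rank at the larger scale $n\log n$, even when the scale of each column is learned. Section~\ref{sec:cure} adapts their remedy. Positive results in high dimension have been obtained by replacing the posterior with another object, based on plug-in scores \citep{chatto2024} or on a BIC approximation \citep{lee2024}. We study the exact posterior.

\subsection{Mixtures and Misspecification}

Posteriors on the number of mixture components can be inconsistent because of the prior \citep{miller2014}, the dimension \citep{chandra2023}, or a misspecified kernel \citep{cai2021}. The last mechanism is the nearest to ours, but our likelihood is correctly specified. When $p\gg n$ the variables act as replicates and the prior on the loadings acts as a model for them. The posterior then seeks a Kullback--Leibler projection, as in \citet{berk1966}. For a square matrix $A$, the divergence being minimised is the likelihood contrast of independent component analysis \citep{cardoso1998}.

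\subsection{Summary of the Distinctions}

Table~\ref{tab:related} collects the comparison. To our knowledge, neither the threshold nor the criterion \eqref{eq:criterion} has appeared before.

\begin{table}[htbp]
\centering\small
\caption{Results on the posterior number of factors.}
\label{tab:related}
\begin{tabular}{p{3.9cm}p{3.3cm}p{2.4cm}p{4.3cm}}
\hline
Source & Regime & Noise & Conclusion\\
\hline
\citet{gao2015,ohn2022,ohn2023} & $o(n)$ loadings per factor & Isotropic & Consistency under calibrated priors\\
\citet{drton2025} & $p$ fixed & Unknown diagonal & Marginal likelihood asymptotics\\
\citet{bb2026} & $p\log n=o(n)$ & Known & No underfitting\\
This paper & Pervasive factors, $p\gg\log n$ & Unknown diagonal & Sharp threshold, and the limiting rank on both sides\\
\hline
\end{tabular}
\end{table}

\section{The Factor Model and the Class of Priors}
\label{sec:model}

\subsection{Model, Prior, and True Values}

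Throughout, $n\to\infty$ and $p=p_n\to\infty$, while $q\ge1$ and $M>q$ are fixed. We write $\|\cdot\|$ for the Euclidean or operator norm. The $j$th largest singular value of a matrix $B$ is $\sigma_j(B)$, which is zero if $B$ has fewer than $j$ columns. The submatrix of the columns indexed by $S$ is $B_S$. We use the convention $\infty\cdot0=0$.

The prior draws $K\in\{1,\dots,M\}$. Given $K=k$, it independently draws inclusion probabilities $w\in[0,1]^k$ and score variances $v\in(0,\infty)^k$. It then draws, all independently,
\[
F_{rj}=b_{rj}\xi_{rj},\qquad b_{rj}\sim\text{Bernoulli}(w_j),\qquad \xi_{rj}\sim s,\qquad \psi_r\sim H .
\]
Here $s$ is a slab density and $H$ is a probability measure on $(0,\infty)$. Put $V=\diag(v)$ and $\Psi=\diag(\psi_1,\dots,\psi_p)$. In matrix form, \eqref{eq:model} becomes
\begin{equation}
\label{eq:matrix}
Y=XF^\top+U\Psi^{1/2},\qquad X=ZV^{1/2},
\end{equation}
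where $Z\in\R^{n\times k}$ and $U\in\R^{n\times p}$ have independent standard normal entries. We write $f_r\in\R^k$ for the $r$th \emph{row} of $F$, and $y_r,u_r\in\R^n$ for the $r$th columns of $Y$ and $U$. Let $\PP$ be the joint law of all these variables, $m$ the density of $Y$ under $\PP$, and $\Pi(\cdot\mid Y)=\PP(\cdot\mid Y)$ the posterior.

The true data are $Y=X_0F_0^\top+U_0\Psi_0^{1/2}$, where $X_0\in\R^{n\times q}$ and $U_0$ are independent standard Gaussian matrices. Independently of them, the pairs $(f_{0r},\psi_{0r})$, $r\le p$, are i.i.d.\ from a fixed law $\bar\nu$ with first marginal $\nu$. Let $P_0$ denote the true law, $m_0$ the density of $Y$ under it, and $\Sigma_0=F_0F_0^\top+\Psi_0$.

Let $\Gamma_w$ be the prior law of one row $(b,\xi)$ on $\mathcal E_k=\{0,1\}^k\times\R^k$, and write $f=(b_j\xi_j)_{j\le k}$. For $A\in\R^{q\times k}$, let $\mu_{A,w}$ be the law of $Af$ under $\Gamma_w$. Let $\W_k$ be the support of $w$ given $K=k$.

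\subsection{Assumptions}

The first two assumptions are in force through Section~\ref{sec:cure}. The other two are used only where stated.

\begin{assumption}[Prior]
\label{ass:prior}
We have $\log\PP(K=k)=o(p)$ for each $k\le M$. The laws of $w$ and $v$ given $K$, the slab $s$ and the measure $H$ do not depend on $n$. Deleting any one coordinate maps $\W_{k+1}$ onto $\W_k$. For some $C$, we have $C^{-1}e^{-Cx^2}\le s(x)\le C$ for all $x$.
\end{assumption}

\begin{assumption}[Truth]
\label{ass:truth}
The matrix $\int tt^\top\nu(dt)$ is finite and non-singular. The $\psi_{0r}$ lie in a compact interval $[\underline\psi,\overline\psi]\subset(0,\infty)$. For some $w\in\W_q$, we have $\KL(\bar\nu\,\|\,\mu_{I_q,w}\otimes H)<\infty$.
\end{assumption}

\begin{assumption}[Lower bounds]
\label{ass:floor}
For some $\eta\in(0,1)$, all $w_j$ and $v_j$ are at least $\eta$ almost surely.
\end{assumption}

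\begin{assumption}[Common range of the variances]
\label{ass:range}
There is a closed interval $\V\subset[\eta,\infty)$ such that, given $K=k$, the vector $v$ lies in $\V^k$ and has a positive continuous density there.
\end{assumption}

\begin{remark}[The Dirichlet process prior]
\citet{bb2026} partition $M$ candidate columns into clusters $C_1,\dots,C_K$ by a P\'olya urn. Each cluster receives an atom with entries drawn from $\pi_0\delta_0+(1-\pi_0)\N(0,\tau_0^2)$, and candidate $i$ has an inverse-gamma score variance $\lambda_i$. This is \eqref{eq:matrix} with a standard normal slab, $w_j=1-\pi_0$ and $v_j=\tau_0^2\sum_{i\in C_j}\lambda_i$. The law of the partition given $K$ is free of the concentration parameter. Hence Assumption~\ref{ass:prior} holds, also with independent fixed hyperpriors on that parameter, on $\tau_0^2$ and on $\pi_0$. For fixed $\tau_0^2$ and $\pi_0$, Assumption~\ref{ass:floor} holds if the $\lambda_i$ are truncated as in their theory. Assumptions~\ref{ass:floor} and~\ref{ass:range} both hold if the untruncated prior is conditioned on $\min_jv_j\ge\eta$. The number of non-zero atoms, which they report, lies between $\rank F$ and $K$.
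\end{remark}

\begin{remark}[Scope]
Normal, Laplace and Student slabs are allowed, as is the choice $w_j=1$ with no spike. The truth need not resemble the prior. For example, when $w_j=1-\pi_0\in(0,1)$, the true row may have any distribution of zero patterns, provided that its non-zero part has a bounded density and a finite second moment given each pattern.
\end{remark}

\subsection{The Divergence Profile}

Define
\[
D_k=\inf\bigl\{\KL(\nu\,\|\,\mu_{A,w}):A\in\R^{q\times k},\ w\in\W_k\bigr\},\qquad q\le k\le M,
\]
and $\kappa=\KL(\bar\nu\,\|\,\nu\otimes H)$. By the chain rule,
\begin{equation}
\label{eq:chain}
\KL(\bar\nu\,\|\,\mu_{A,w}\otimes H)=\kappa+\KL(\nu\,\|\,\mu_{A,w}).
\end{equation}
Thus $\kappa$ and $D_q$ are finite. Appending a zero column to $A$ shows that $D_{k+1}\le D_k$.

A \emph{lift} of $\nu$ through $A$ is a law $\rho$ on $\mathcal E_k$ under which $Af\sim\nu$. By data processing, every lift satisfies $\KL(\rho\,\|\,\Gamma_w)\ge\KL(\nu\,\|\,\mu_{A,w})$. When the right side is finite, equality holds for the \emph{canonical lift}, defined by $d\rho/d\Gamma_w=(d\nu/d\mu_{A,w})(Af)$.

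\begin{lemma}[Bounded columns]
\label{lem:bounded}
Let $\rho_n\to\rho$ weakly on $\mathcal E_k$, where $\rho\ll\Gamma_w$. Put $J=\{j:\rho(b_j=1)>0\}$. Let $B_n$ be matrices with $k$ columns and any number of rows. If the laws of $\|B_nf\|$ under $\rho_n$ are tight, then $\sup_n\|(B_n)_J\|<\infty$.
\end{lemma}

\begin{proof}
Each $j\in J$ belongs to a set $S$ with $\rho(b=1_S)>0$. Suppose that $\|(B_n)_S\|\to\infty$ along a subsequence. We may assume that the top right singular vectors $u_n$ of $(B_n)_S$ converge to a unit vector $u$. Then $(b,u_n^\top\xi_S)$ under $\rho_n$ converges in law to $(b,u^\top\xi_S)$ under $\rho$. Since $\rho(u^\top\xi_S=0)=0$, there is $\delta>0$ with $\liminf\rho_n(b=1_S,\ |u_n^\top\xi_S|>\delta)>0$. On this event $\|B_nf\|\ge\delta\|(B_n)_S\|$, which contradicts tightness.
\end{proof}

\begin{lemma}[Attainment]
\label{lem:attain}
The infimum defining $D_k$ is attained.
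\end{lemma}

\begin{proof}
Take a minimising sequence $(A_i,w_i)$ with $w_i\to w$, and let $\rho_i$ be the canonical lifts. Write $\Gamma_{1/2}$ for the law with all inclusion probabilities $1/2$. Since $\Gamma_{w_i}\le2^k\Gamma_{1/2}$, the divergences $\KL(\rho_i\,\|\,\Gamma_{1/2})$ are bounded. So $\rho_i\to\rho$ along a subsequence, and $\KL(\rho\,\|\,\Gamma_w)\le D_k$ by lower semicontinuity. By Lemma~\ref{lem:bounded} we may assume that $(A_i)_J$ converges. Complete the limit with zero columns to obtain $A$. Then $\rho$ is a lift through $A$, so $\KL(\nu\,\|\,\mu_{A,w})\le D_k$.
\end{proof}

The next two lemmas are proved in Appendix~\ref{app}. For the second, let $\Theta$ be the matrix whose $j$th column is $Z_j/\max(\|Z_j\|,\sqrt n)$, where $Z_j$ is the $j$th column of $Z$.

\begin{lemma}[Square-integrable lifts]
\label{lem:lift}
Suppose that $\KL(\nu\,\|\,\mu_{A,w})<\infty$. Then $\KL(\nu\,\|\,\mu_{AD,w})<\infty$ for every positive diagonal matrix $D$. Moreover, for each $\epsilon>0$ there is a lift $\rho$ through $A$ with $\int\|f\|^2d\rho<\infty$ and $\KL(\rho\,\|\,\Gamma_w)\le\KL(\nu\,\|\,\mu_{A,w})+\epsilon$.
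\end{lemma}

\begin{lemma}[Cost of dependent scores]
\label{lem:small}
There is $C=C(M)$ such that, whenever $0\le d<l=|S|\le k$, $n>l$ and $t>0$,
\[
\PP\bigl(\sigma_{d+1}(\Theta_S)\le t\mid K=k\bigr)\le e^{Cn}\,t^{(l-d)(n-l)} .
\]
\end{lemma}

\section{The Limiting Number of Factors}
\label{sec:main}

\subsection{Main Results}

Call a sequence of events $B_n$ \emph{negligible} if $P_0\{\Pi(B_n\mid Y)\le e^{-\epsilon p}\}\to1$ for some $\epsilon>0$. For $\beta\in[0,\infty]$, put
\[
\K_\beta=\operatorname*{arg\,min}_{q\le k\le M}\{D_k+\beta(k-q)\},\qquad k_\beta=\min\K_\beta .
\]
The set $\K_\beta$ is a single point for all but finitely many $\beta$.

\begin{theorem}[Many more variables than observations]
\label{thm:main}
Suppose that $p/n\to\infty$ and $n\log n/(2p)\to\beta\in[0,\infty]$. There is $\delta>0$ such that the following hold.
\begin{enumerate}
\item[(a)] The event $\{\sigma_{k_\beta}(F)\le\delta\sqrt p\}$ is negligible. In particular, so is $\{\rank F<k_\beta\}$.
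\item[(b)] Under Assumption~\ref{ass:floor}, the complement of
\[
\bigl\{K\in\K_\beta,\quad \sigma_K(F)>\delta\sqrt p,\quad \sigma_{q+1}(X)\le\log n\bigr\}
\]
is negligible.
\end{enumerate}
\end{theorem}

In part (b) the $K$ loading columns are far from linearly dependent, while the $K$ score vectors almost lie in a $q$-dimensional space. When $K>q$, this is what we call splitting.

\begin{theorem}[Moderate dimension]
\label{thm:small}
Let Assumptions~\ref{ass:floor} and~\ref{ass:range} hold. Suppose that $n/p\to\gamma\in(0,\infty]$ and $\log n=o(p)$. Then, for some $\delta>0$, the complement of $\{K=q,\ \sigma_q(F)>\delta\sqrt p\}$ is negligible.
\end{theorem}

\begin{corollary}[Sharp threshold]
\label{cor:threshold}
Suppose that $p/(n\log n)\to c\in[0,\infty]$ and $\log n=o(p)$. Put
\[
c^*=\min_{q<k\le M}\frac{k-q}{2(D_q-D_k)}\in(0,\infty].
\]
The following limits hold in $P_0$-probability.
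\begin{enumerate}
\item[(i)] If $c<c^*$ and Assumptions~\ref{ass:floor} and~\ref{ass:range} hold, then $\Pi(K=\rank F=q\mid Y)\to1$.
\item[(ii)] If $c>c^*$, then $\Pi(\rank F>q\mid Y)\to1$.
\item[(iii)] If $c>c^*$ and $\min_jv_j\ge\eta>0$ almost surely, then for some $\delta'>0$,
\[
\Pi\bigl(\|\Sigma-\Sigma_0\|\le\delta'\|\Sigma_0\|\ \big|\ Y\bigr)\to0 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\beta=1/(2c)$. If $c<c^*$ then $\K_\beta=\{q\}$, and if $c>c^*$ then $k_\beta>q$. Part (i) follows from the two theorems along subsequences on which $n/p$ converges in $[0,\infty]$. Part (ii) follows from Theorem~\ref{thm:main}(a). For (iii), on the event $\sigma_{q+1}(F)>\delta\sqrt p$, Weyl's inequality gives
\[
\|\Sigma-\Sigma_0\|\ge\sigma_{q+1}(\Sigma)-\sigma_{q+1}(\Sigma_0)\ge\eta\delta^2p-\overline\psi .
\]
Also $\|\Sigma_0\|/p\to\|\int tt^\top d\nu\|$ in probability.
\end{proof}

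By contrast, given $\Sigma_0$, the sample covariance has mean squared Frobenius error at most $2(\tr\Sigma_0)^2/n$. Its relative error in operator norm is therefore $O_P(n^{-1/2})$, whatever $p$ is.

\subsection{Proof of the Main Results}

We prove both theorems together, writing $\gamma=0$ for the setting of Theorem~\ref{thm:main}. The marginal likelihood is bounded below by a comparison of joint laws, in the manner of \citet{barron1998}. It is bounded above, as in Stein's lemma, through the probability that data generated from the prior resemble the true data.

For a positive semidefinite matrix $G$, put
\[
\J(G)=\KL\bigl(\N(0,G)\,\|\,\N(0,I)\bigr)=\tfrac12\{\tr(G-I)-\log\det G\}.
\]
If $\gamma=0$, let $R=\min_k\{D_k+\beta(k-q)\}$. If $\gamma>0$, let
\[
R=\inf\bigl\{\KL(\nu\,\|\,\mu_{A,w})+\gamma\,\J(V^{-1/2}A^\top AV^{-1/2}):A\in\R^{q\times q},\ w\in\W_q,\ v\in\V^q\bigr\}.
\]
The second quantity is finite by Lemma~\ref{lem:lift}, on taking $A=V^{1/2}$. Set $x=\kappa+R$ and
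\[
\Lambda_n=\frac1p\log\frac{m_0(Y)}{m(Y)} .
\]

\subsubsection{Step 1: A lower bound on the marginal likelihood}

We show that
\begin{equation}
\label{eq:step1}
\limsup_n\E_0\Lambda_n\le x .
\end{equation}
Fix $k\ge q$, $A\in\R^{q\times k}$ and $w\in\W_k$ with $\KL(\nu\,\|\,\mu_{A,w})<\infty$. Fix $\epsilon>0$ and take $\rho$ from Lemma~\ref{lem:lift}. The matrix $A$ has rank $q$, because $\nu$ is not carried by a proper subspace. Choose $B\in\R^{(k-q)\times k}$ whose rows complete those of $A$ to a basis. Scale $B$ so that $\int\|Bf\|^2d\rho\le2\underline\psi\epsilon$.

Define a law $Q$ on the variables of the model as follows.
\begin{enumerate}
\item[(i)] Set $K=k$. Draw $w'$ from its prior conditioned on a neighbourhood of $w$ on which $\Gamma_w\le e^\epsilon\Gamma_{w'}$. Draw $v'$ from its prior conditioned on a compact subset of $(0,\infty)^k$ of positive mass.
\item[(ii)] Set $X=X_0A+n^{-1/2}X_1B$, where $X_0$ and $X_1$ are independent standard Gaussian matrices. Note that $X_0$ is a function of $X$.
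\item[(iii)] Independently over $r$, draw $(b_r,\xi_r)$ from $\rho$. Draw $\psi_r$ from the conditional law under $\bar\nu$ given that the first coordinate equals $Af_r$.
\item[(iv)] Draw $y_r\sim\N_n(X_0Af_r,\psi_rI_n)$ independently over $r$.
\end{enumerate}
Under $Q$ the data have density exactly $m_0$. Hence $p\,\E_0\Lambda_n\le\KL(Q\,\|\,\PP)$ by data processing. We evaluate the right side by the chain rule.

Stage (i) contributes $o(p)$. Stage (iii) contributes at most $p\{\kappa+\KL(\nu\,\|\,\mu_{A,w})+2\epsilon\}$. Stage (iv) contributes
\[
\sum_{r\le p}\E_Q\frac{\|X_1Bf_r\|^2}{2n\psi_r}\le p\epsilon .
\]
In stage (ii) the rows of $X$ are i.i.d.\ $\N(0,C_n)$, where $C_n=A^\top A+B^\top B/n$. The determinant of $C_n$ is a constant multiple of $n^{-(k-q)}$. So this stage contributes
\[
n\,\E_Q\J(V'^{-1/2}C_nV'^{-1/2})=\tfrac12(k-q)\,n\log n+O(n).
\]
When $\gamma=0$, divide by $p$, let $n\to\infty$ and then $\epsilon\to0$, and optimise over $(k,A,w)$. This gives \eqref{eq:step1}.

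When $\gamma>0$, take $k=q$ and condition $v'$ to lie within $1/n$ of a given $v\in\V^q$. By Assumption~\ref{ass:range}, this adds $O(\log n)=o(p)$ to stage (i). Stage (ii) now contributes $n\J(V^{-1/2}A^\top AV^{-1/2})+O(1)$, and \eqref{eq:step1} follows in the same way.

\subsubsection{Step 2: A typical set for the data}

Call $U\in\R^{n\times p}$ \emph{regular} if
\[
\|U\|\le L\sqrt{n+p}\qquad\text{and}\qquad\sum_{r\le p}(\|u_r\|-\sqrt n)^2\le Lp .
\]
For standard Gaussian $U$ we have $\PP(\|U\|>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ \citep{davidson2001}. By Gaussian concentration, $\E\exp\{(\|u_r\|-\sqrt n)^2/8\}$ is bounded in $n$. We can therefore fix $L$ so that, for large $n$,
\begin{equation}
\label{eq:regular}
\PP(U\text{ is not regular})\le e^{-p(x+2)} .
\end{equation}

Let $T_n$ be the set of matrices that can be written as $X_*F_*^\top+U_*\Psi_*^{1/2}$, where:
\begin{itemize}
\item $X_*\in\R^{n\times q}$ satisfies $\|X_*^\top X_*/n-I_q\|\le\epsilon_n$;
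\item $U_*$ is regular, and $\Psi_*$ is diagonal with entries in $[\underline\psi,\overline\psi]$;
\item the empirical law of $(f_{*r},\psi_{*r})_{r\le p}$ is within Prokhorov distance $\epsilon_n$ of $\bar\nu$.
\end{itemize}
This set is $\sigma$-compact, hence Borel. If $\epsilon_n\to0$ slowly enough, then $P_0(Y\in T_n)\to1$. For any event $B$ concerning the parameters and scores,
\begin{equation}
\label{eq:stein}
\E_0\bigl[1_{T_n}(Y)\,e^{-p\Lambda_n}\,\Pi(B\mid Y)\bigr]\le\int_{T_n}\Pi(B\mid y)\,m(y)\,dy=\PP(B,\ Y\in T_n).
\end{equation}
It remains to estimate probabilities under $\PP$.

\subsubsection{Step 3: Large deviations under the prior}

Condition on $K=k$. Let $\hat\rho$ be the empirical law of $(b_r,\xi_r,\psi_r)_{r\le p}$ on $\mathcal E_k\times(0,\infty)$, with the weak topology. Put
\[
\ell=\max\bigl\{|S|:\sigma_{q+1}(\Theta_S)\le n^{-1/2}\log n\bigr\}.
\]
Define a statistic $\zeta_n$ and a rate function $I$ by
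\begin{align*}
\zeta_n&=(w,\hat\rho,\ell), & I(w,\rho,l)&=\KL(\rho\,\|\,\Gamma_w\otimes H)+\beta(l-q)_+ && \text{if }\gamma=0,\\
\zeta_n&=(w,\hat\rho,Z^\top Z/n), & I(w,\rho,G)&=\KL(\rho\,\|\,\Gamma_w\otimes H)+\gamma\J(G) && \text{if }\gamma>0,
\end{align*}
where $w$ ranges over $\W_k$. We claim that $I$ has compact level sets and that, for every closed set $\mathcal C$,
\begin{equation}
\label{eq:ldp}
\limsup_n\frac1p\log\PP(\zeta_n\in\mathcal C\mid K=k)\le-\inf_{\mathcal C}I .
\end{equation}

For the pair $(w,\hat\rho)$ this is Sanov's theorem for a mixture \citep[compare][]{dinwoodie1992}, and it can be seen directly. For bounded continuous $\varphi$, Chernoff's inequality gives
\[
\PP\Bigl(\int\varphi\,d\hat\rho\ge t\ \Big|\ w\Bigr)\le\exp\Bigl\{-p\Bigl(t-\log\int e^\varphi\,d(\Gamma_w\otimes H)\Bigr)\Bigr\}.
\]
The exponent is continuous in $w$. The Donsker--Varadhan formula then gives the required bound on small neighbourhoods of each point. Since $\Gamma_w\le2^k\Gamma_{1/2}$, exponential tightness and compactness of level sets follow from the i.i.d.\ case \citep[Section~6.2]{dembo1998}.

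The third coordinate of $\zeta_n$ depends only on $Z$, so it is independent of the first two. For $\ell$, the bound follows from Lemma~\ref{lem:small} with $d=q$ and a union bound over $S$. For $Z^\top Z/n$, it follows from Cram\'er's theorem, whose rate at speed $n$ is $\J$. Local bounds for independent statistics multiply, and exponential tightness is preserved. This proves \eqref{eq:ldp}.

We use \eqref{eq:ldp} through the following consequence.
\begin{enumerate}
\item[($*$)] If $\PP(\mathcal A_n\mid K=k)\ge e^{-p(a+o(1))}$ along a subsequence, then along a further subsequence there are outcomes $\omega_n\in\mathcal A_n$ such that $\zeta_n(\omega_n)$ converges to a point with $I\le a$.
\end{enumerate}
To see this, let $\mathcal C_i$ be the closure of $\bigcup_{n\ge i}\zeta_n(\mathcal A_n)$, with $n$ restricted to the subsequence. By \eqref{eq:ldp}, each $\mathcal C_i$ meets the compact set $\{I\le a\}$. The $\mathcal C_i$ decrease, so their intersection meets it too.

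\subsubsection{Step 4: Configurations that reproduce typical data}

This step is deterministic. Take a sequence of outcomes with $K=k$, $U$ regular and $Y\in T_n$, along which $\zeta_n$ converges to a point of finite rate $I$. Write $(w,\rho)$ for the first two coordinates of the limit, and put $J=\{j:\rho(b_j=1)>0\}$. We show that $I\ge x$ and describe the case of equality. We pass to subsequences freely. Tightness and convergence in probability refer to an index $r$ drawn uniformly from $\{1,\dots,p\}$.

\paragraph{Step 4(a): The limit is a lift.}
Choose a representation of $Y$ as in the definition of $T_n$. The matrix
\[
\Delta=XF^\top-X_*F_*^\top=U_*\Psi_*^{1/2}-U\Psi^{1/2}
\]
has rank at most $k+q$, and $\|\Delta(I_p+\Psi)^{-1/2}\|=O(\sqrt{n+p})$. Hence its columns $\Delta_r$ satisfy
\[
\frac1p\sum_{r\le p}\frac{\|\Delta_r\|^2}{1+\psi_r}=O(\alpha_n^2),\qquad\text{where }\alpha_n^2=1+n/p=o(n).
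\]
The variable $\psi_r$ is tight because $\hat\rho$ converges. So $\|\Delta_r\|/\alpha_n$ is tight.

Write $X=X_*A_n+E_n$ with $X_*^\top E_n=0$. Then
\[
\|\Delta_r\|^2=\|X_*(A_nf_r-f_{*r})\|^2+\|E_nf_r\|^2 .
\]
It follows that $A_nf_r-f_{*r}\to0$ in probability and that $\|E_nf_r\|/\alpha_n$ is tight. Next,
\[
\bigl|\psi_r^{1/2}\|u_r\|-\psi_{*r}^{1/2}\|u_{*r}\|\bigr|\le\|\Delta_r\| .
\]
By regularity, $\|u_r\|/\sqrt n$ and $\|u_{*r}\|/\sqrt n$ tend to one in probability. So $\psi_r-\psi_{*r}\to0$ in probability, and $(A_nf_r,\psi_r)$ converges in law to $\bar\nu$.

Apply Lemma~\ref{lem:bounded} to $A_n$ and to $E_n/\alpha_n$. We may assume that the $j$th column of $A_n$ converges to a vector $a_j$ for each $j\in J$, and we have
\begin{equation}
\label{eq:E}
\|(E_n)_J\|=O(\alpha_n).
\end{equation}
The fraction of rows with $b_{rj}=1$ for some $j\notin J$ tends to zero. Therefore $(\sum_{j\in J}a_jb_j\xi_j,\psi)$ has law $\bar\nu$ under $\rho$. We also have
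\begin{equation}
\label{eq:F}
\liminf_n\sigma_{|J|}(F)/\sqrt p>0 .
\end{equation}
Otherwise there would be unit vectors $z_n$ supported on $J$ and numbers $t_n\downarrow0$ with $\|Fz_n\|\le t_n\sqrt p$. Then $B_n=z_n^\top/t_n$ would contradict Lemma~\ref{lem:bounded}.

\paragraph{Step 4(b): The cost of the loadings.}
Put $J'=J$ if Assumption~\ref{ass:floor} holds, and $J'=\{j\in J:a_j\ne0\}$ otherwise. Let $A=(a_j)_{j\in J'}$. Since $\nu$ is not carried by a proper subspace, $|J'|\ge q$. The law $\rho$ is carried by the set where $b_j=0$ for all $j\notin J$, and this set has $\Gamma_w$-mass $\prod_{j\notin J}(1-w_j)$. Condition $\Gamma_w$ on this set, apply data processing, and use \eqref{eq:chain}. We obtain
\begin{equation}
\label{eq:loadcost}
\KL(\rho\,\|\,\Gamma_w\otimes H)\ge\kappa+\KL(\nu\,\|\,\mu_{A,w_{J'}})+\sum_{j\notin J}\log\frac1{1-w_j}.
\end{equation}
By Assumption~\ref{ass:prior}, $w_{J'}\in\W_{|J'|}$.

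\paragraph{Step 4(c): The cost of the scores when $\gamma=0$.}
Here $\alpha_n\to1$. We claim that each column $\Theta_j$ with $j\in J'$ is within $O(n^{-1/2})$ of the column space of $X_*$.

Let $X_j$ be the $j$th column of $X$. If $a_j\ne0$, then $\|X_j\|$ is of order $\sqrt n$, and $\Theta_j$ equals $X_j/\|X_j\|$ times a number in $(0,1]$. Under Assumption~\ref{ass:floor}, $\Theta_j$ equals $X_j/\sqrt{n\eta}$ times a number in $(0,1]$. In either case \eqref{eq:E} proves the claim.

Thus $\sigma_{q+1}(\Theta_{J'})=O(n^{-1/2})$, and $\ell\ge|J'|$ for large $n$. With \eqref{eq:loadcost}, this gives
\begin{equation}
\label{eq:total}
I\ge\kappa+D_{|J'|}+\beta(|J'|-q)+\sum_{j\notin J}\log\frac1{1-w_j}\ge x .
\end{equation}
Suppose that $I=x$. Then $|J'|\in\K_\beta$, so $|J|\ge k_\beta$. Under Assumption~\ref{ass:floor} every term of the last sum is positive, so $J'=J=\{1,\dots,k\}$. In that case $k\in\K_\beta$ and $\sigma_{q+1}(X)\le\|E_n\|=O(1)$.

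\paragraph{Step 4(d): The cost of the scores when $\gamma>0$.}
Here $J'=J$. The limit $G$ of $Z^\top Z/n$ is non-singular, because its rate is finite. By \eqref{eq:E}, $X_J^\top X_J/n\to A^\top A$. Comparing diagonal entries shows that $v_j\to\|a_j\|^2/G_{jj}$ for $j\in J$, and these limits lie in $\V$. Let $\bar V$ be the diagonal matrix of the limits. Then
\[
A^\top A=\bar V^{1/2}G_{JJ}\bar V^{1/2},
\]
where $G_{JJ}$ is the principal submatrix. The right side is non-singular, so $|J|=q$. Since $\J(G)\ge\J(G_{JJ})$ by data processing, \eqref{eq:loadcost} gives
\[
I\ge\kappa+R+(k-q)\log\frac1{1-\eta} .
\]
Thus $I\ge x$, and equality forces $k=q$.

\subsubsection{Step 5: Completion of the proof}

Let $B_n(\delta)$ be any one of the three events asserted to be negligible. We claim that
\begin{equation}
\label{eq:two}
\PP(Y\in T_n)\le e^{-p(x-o(1))}\qquad\text{and}\qquad\PP\bigl(B_n(\delta),\,Y\in T_n\bigr)\le e^{-p(x+\delta)},
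\end{equation}
the second for some $\delta>0$ and all large $n$.

Suppose the first bound fails. By \eqref{eq:regular}, there are $k$ and $a<x$ such that $\{Y\in T_n,\ U\text{ regular}\}$ has probability at least $e^{-pa}$ given $K=k$, along a subsequence. Then ($*$) produces a sequence as in Step~4 with $I<x$, which is impossible.

Suppose the second bound fails for every $\delta$. Then it fails along a subsequence with $\delta=\delta_n\to0$. In the same way, ($*$) produces outcomes in $B_n(\delta_n)$, as in Step~4, with $I\le x$. Hence $I=x$. By \eqref{eq:F} and the equality cases in Steps 4(c) and 4(d), these outcomes lie outside $B_n(\delta_n)$ for large $n$. This contradiction proves \eqref{eq:two}.

Apply \eqref{eq:stein} to the sure event and use Markov's inequality. This gives $\Lambda_n\ge x-o_P(1)$. Since $\E_0e^{-p\Lambda_n}\le1$, the negative part of $\Lambda_n$ has mean at most $1/p$. Hence $\E_0(x-\Lambda_n)_+\to0$. Together with \eqref{eq:step1}, this shows that $\Lambda_n\to x$ in $L^1(P_0)$.

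Finally, apply \eqref{eq:stein} to $B_n(\delta)$. With $P_0$-probability tending to one,
\[
\Pi(B_n(\delta)\mid Y)\le e^{p\Lambda_n}e^{-p(x+\delta/2)}\le e^{-p\delta/4}.
\]
This proves Theorems~\ref{thm:main} and~\ref{thm:small}. \qed

\section{Priors That Split Factors}
\label{sec:which}

The threshold $c^*$ is finite exactly when $D_M<D_q$. If $\nu$ is the prior law of a row, up to scale, then $D_q=0$ and $c^*=\infty$. Simulations that draw the truth from the prior are therefore not expected to show splitting. This section shows that ordinary departures from the prior do produce it. All three results hold for every prior on the score variances, and hence for every hyperprior on the slab variance.

\subsection{A Fixed Spike Mass}

Let $\bar d=\int\|t\|_0\,\nu(dt)$ be the mean number of non-zero true loadings per variable.

\begin{theorem}[Splitting of factors denser than the prior]
\label{thm:fixed}
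Suppose that $w_j=1-\pi_0$ for all $j$, where $\pi_0\in(0,1)$. For $q\le k<M$,
\begin{equation}
\label{eq:drop}
D_k-D_{k+1}\ge\frac{\bar d}{k}\log2-\log\frac1{\pi_0}.
\end{equation}
Consequently $c^*<\infty$ whenever $\bar d/q>\log_2(1/\pi_0)$, and
\[
k_\beta\ge\min\Bigl\{M,\ \frac{\bar d\log2}{\beta+\log(1/\pi_0)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let $A$ attain $D_k$, and let $\rho$ be the canonical lift. Since $\nu\ll\mu_{I_q,w}$, the restriction of $\nu$ to $\{\|t\|_0=d\}$ gives no mass to any subspace of dimension less than $d$. The vector $Af$ lies in the span of $\sum_jb_j$ columns of $A$. So $\sum_jb_j\ge\|Af\|_0$ almost surely under $\rho$. Hence some $j$ has $\rho(b_j=1)\ge\bar d/k$.

Append a copy of column $j$ to $A$. Construct a lift through the new matrix as follows. Draw $(b,\xi)$ from $\rho$, set $b_{k+1}=0$, and draw $\xi_{k+1}$ from $s$. This increases the divergence from the prior by $\log(1/\pi_0)$.

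If $b_j=1$, exchange coordinates $j$ and $k+1$ with probability $1/2$. The prior is invariant under this exchange, and the exchanged configurations had no mass before. So the density is halved on a set of probability $\rho(b_j=1)$, and the divergence falls by $\rho(b_j=1)\log2$. This proves \eqref{eq:drop}.

Taking $k=q$ gives the statement about $c^*$. If $k=k_\beta<M$, then $D_k-D_{k+1}\le\beta$, which gives the last bound.
\end{proof}

\begin{remark}[One factor]
\label{rem:one}
Let $q=1$, let the slab be normal, and let $\nu=(1-\varrho)\delta_0+\varrho\,\N(0,\sigma^2)$. Then
\begin{equation}
\label{eq:one}
\varrho\log2+\log\pi_0\ \le\ \frac1{2c^*}\ \le\ \bigl\{\varrho\log(1+1/\pi_0)+\log\pi_0\bigr\}_+ .
\end{equation}
The lower bound is \eqref{eq:drop}. For the upper bound, let $\mathrm{kl}$ denote the divergence between Bernoulli laws, so that $D_1=\mathrm{kl}(\varrho,1-\pi_0)$. If $A$ has $l$ non-zero entries, then $\mu_{A,w}(\{0\})=\pi_0^l$, and so $\KL(\nu\,\|\,\mu_{A,w})\ge\mathrm{kl}(\varrho,1-\pi_0^l)$. Now use $(1-\pi_0^l)/(1-\pi_0)\le(1+\pi_0)^{l-1}$.

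For $\pi_0=0.9$, the bounds \eqref{eq:one} give $c^*=\infty$ if $\varrho\le0.14$ and $c^*<\infty$ if $\varrho\ge0.153$. They give $1.86<c^*<2.08$ for $\varrho=1/2$, and $0.77<c^*<0.86$ for $\varrho=1$. For comparison, $n=97$ and $p=1213$ give $p/(n\log n)\approx2.7$.
\end{remark}

\subsection{A Fully Hierarchical Prior}

Theorem~\ref{thm:fixed} exploits a wrong spike mass, so one might hope to avoid splitting by learning each $w_j$. The next result shows that extra columns are then used to fit the tails of the loadings. It applies, for example, when the non-zero true loadings are Laplace distributed.

\begin{theorem}[Saturation of the dictionary]
\label{thm:hier}
Let the slab be standard normal and let $\W_k=[0,1]^k$, as under independent beta priors. Suppose that $\int e^{\epsilon\|t\|^2}\nu(dt)=\infty$ for every $\epsilon>0$. Then
\[
D_q>D_{q+1}>\dots>D_M .
\]
If $p/(n\log n)\to c>\max_{q\le k<M}\{2(D_k-D_{k+1})\}^{-1}$, then $\Pi(\rank F=M\mid Y)\to1$ in $P_0$-probability.
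\end{theorem}

\begin{proof}
Let $\mu=\mu_{A,w}$ attain $D_k$. Write $\mu=\sum_{\mathcal L}\mu_{\mathcal L}$, a finite sum over subspaces $\mathcal L$ of $\R^q$. Each $\mu_{\mathcal L}=\sum_ic_i\N(0,C_i)$ is a finite mixture of Gaussian laws that are non-degenerate on $\mathcal L$. These components are mutually singular. Since $\nu\ll\mu$, we have $\nu=\sum_{\mathcal L}\nu_{\mathcal L}$ with $\nu_{\mathcal L}\ll\mu_{\mathcal L}$.

For some $\mathcal L$, the integral $\int e^{\epsilon\|t\|^2}d\nu_{\mathcal L}$ is infinite for every $\epsilon>0$. By compactness of the sphere, there is a unit vector $u\in\mathcal L$ such that the same holds for the integral over every open cone containing $u$.

Let $\mu'=\mu*\N(0,uu^\top)$, and let $g$ be the density with respect to $\mu$ of the absolutely continuous part of $\mu'$. Since $\mu'\ge\sum_ic_i\N(0,C_i+uu^\top)$, for $\nu_{\mathcal L}$-almost every $t$ we have
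\[
g(t)\ge\min_i\,(1+u^\top C_i^{-1}u)^{-1/2}\exp\Bigl\{\frac{(u^\top C_i^{-1}t)^2}{2(1+u^\top C_i^{-1}u)}\Bigr\},
\]
with inverses taken on $\mathcal L$. Each $u^\top C_i^{-1}u$ is positive. So on a narrow cone around $u$, the right side is at least $c'e^{c'\|t\|^2}$ for some $c'>0$. Hence $\int g\,d\nu=\infty$.

Now append the column $u$ to $A$, with inclusion probability $\epsilon$. The new law is $(1-\epsilon)\mu+\epsilon\mu'$, so
\[
D_k-D_{k+1}\ge\int\log(1-\epsilon+\epsilon g)\,d\nu .
\]
As $\epsilon$ decreases from $1/2$ to $0$, the functions $\epsilon^{-1}\log(1-\epsilon+\epsilon g)$ are bounded below and increase to $g-1$. By monotone convergence, the integral is positive for small $\epsilon$. Thus $D_k>D_{k+1}$. For the stated $c$ we have $\K_{1/(2c)}=\{M\}$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{remark}[Fixed and unbounded dictionaries]
Conditioning on $K=M$ shows that the conclusion also holds for the finite beta--Bernoulli prior with exactly $M$ columns. Suppose instead that $K$ has a fixed prior charging every positive integer, and that $p/(n\log n)\to\infty$. For each $M>q$, we have $\Pi(K<M\mid Y)\le\Pi(K<M\mid Y,K\le M)\to0$. The posterior number of columns then diverges.
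\end{remark}

\subsection{A Characterisation of the Gaussian Prior}

\begin{theorem}[Only Gaussian loadings avoid the threshold]
\label{thm:gauss}
Suppose that $w_j=w_0\in(0,1]$ for all $j$, and that the law $G_0=(1-w_0)\delta_0+w_0s$ has finite variance. Then $c^*=\infty$ for every $q<M$ and every truth satisfying Assumption~\ref{ass:truth} if and only if $G_0$ is a centred normal law.
\end{theorem}

\begin{proof}
If $G_0=\N(0,\sigma^2)$, then $\mu_{A,w}=\N(0,\sigma^2AA^\top)$. This family of laws is the same for every $k\ge q$, so $D_k=D_q$ and $c^*=\infty$.

Conversely, take $q=1$ and $\nu=G_0*G_0$. Let $\psi_{0r}$ be independent of $f_{0r}$, with law $H$ conditioned on a compact interval of positive mass. Then $D_2=0$, and Assumption~\ref{ass:truth} holds by the comparison \eqref{eq:compare} in Appendix~\ref{app}. If $c^*=\infty$, then $D_1=0$.

By Lemma~\ref{lem:attain}, there is then a number $a$ such that $\chi_1+\chi_2$ has the law of $a\chi_1$, where $\chi_1,\chi_2,\dots$ are i.i.d.\ from $G_0$. We finish with the classical characterisation of \citet{polya1923}. Comparing variances gives $a^2=2$, and comparing means then gives $\E\chi_1=0$. By iteration, $2^{-i}(\chi_1+\dots+\chi_{4^i})$ has law $G_0$ for every $i$. The central limit theorem shows that $G_0$ is normal.
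\end{proof}

\section{Restoring Rank Consistency}
\label{sec:cure}

Splitting requires almost dependent scores, so it can be prevented without changing the form of the prior on the loadings. The idea of constraining the scores is due to \citet{ma2020}, who make them exactly orthonormal. For the rank, a much weaker constraint is enough. Let
\[
\Omega_n=\{\sigma_K(\Theta)\ge n^{-1/4}\}.
\]
By Lemma~\ref{lem:small}, $\PP(\Omega_n^c)\le\exp\{-(1/4-o(1))\,n\log n\}$. Conditioning on $\Omega_n$ therefore changes the joint law of parameters and data by at most this amount in total variation.

\begin{theorem}[Consistency in arbitrarily high dimension]
\label{thm:cure}
Let Assumption~\ref{ass:floor} hold, and let $p/n\to\infty$ at any rate. If the posterior is computed from $\PP(\cdot\mid\Omega_n)$, then the complement of $\{K=\rank F=q\}$ is negligible.
\end{theorem}

\begin{proof}
We repeat the proof in Section~\ref{sec:main} with $x=\kappa+D_q$. The bound \eqref{eq:ldp} is always valid with $\beta$ replaced by $0$. On $\Omega_n$, any set of more than $q$ columns of $\Theta$ has $(q+1)$th singular value at least $n^{-1/4}$. So $\ell\le q$ for large $n$. Step~4(c) then gives $|J|=q$, and \eqref{eq:total} gives $I\ge x$, with equality only if $k=q$. Since $\PP(\cdot\mid\Omega_n)\le2\,\PP(\cdot\cap\Omega_n)$ for large $n$, both bounds in \eqref{eq:two} hold for the conditioned model.

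In Step~1 take $k=q$. Under $Q$ we have $Z=X_0AV'^{-1/2}$, with $A$ invertible and $v'$ in a compact set. Hence $Q(\Omega_n)\to1$. By letting $\epsilon\to0$ slowly, we can keep this property and also have $\KL(Q\,\|\,\PP)\le p(x+o(1))$. The negative part of $\log(dQ/d\PP)$ has $Q$-mean at most one, so
\[
\KL\bigl(Q(\cdot\mid\Omega_n)\,\|\,\PP(\cdot\mid\Omega_n)\bigr)\le\frac{\KL(Q\,\|\,\PP)+1}{Q(\Omega_n)}-\log Q(\Omega_n)\le p(x+o(1)).
\]
Let $P_0'$ be the law of $Y$ under $Q(\cdot\mid\Omega_n)$. Its total variation distance from the true law of $Y$ tends to zero, so $P_0'(T_n)\to1$. Step~5 proves the conclusion under $P_0'$, and hence under $P_0$.
\end{proof}

\section{The Overfitting Conjecture in Its Original Form}
\label{sec:conj}

Theorem~\ref{thm:small} gives rank consistency of the kind sought by \citet{bb2026}, with $\Psi$ unknown, for loadings of constant size. Their Conjecture~9.4 uses a different scaling. There $\Psi$ is known, each column has at most $s_0$ non-zero entries, and $p\le CMs_0$. The slab is $\N(0,\tau_0^2)$ truncated to $[-B_0\tau_0,B_0\tau_0]$, with $\tau_0^2=1/(Ms_0)$ and $B_0>1$. The true loadings lie in a fixed proper fraction of this interval. Each $\lambda_i$ is truncated to $[\underline\lambda,\overline\lambda]$, where $\underline\lambda<1<\overline\lambda$. The conjecture asserts that the posterior probability of a rank above the true one tends to zero. It fails, for a reason unrelated to splitting.

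\begin{proposition}[Counterexample]
\label{prop:conj}
In that setting take $M=2$, $s_0=p=\lfloor n^{2/5}\rfloor$, $\pi_0=0.9$, $\Psi=\Psi_0=I_p$, and any fixed concentration parameter $\alpha$. Let there be one true column $g_0$, with all entries equal to $\epsilon\tau_0$, where $\epsilon^2=\underline\lambda/10$. Then the posterior probability of rank two tends to one in probability.
\end{proposition}

\begin{proof}
We have $\|g_0\|^2=\epsilon^2/2$ and $Ms_0\log n/n\to0$, so the assumptions of the conjecture hold. Theorem~7.10 of \citet{bb2026} states that the posterior concentrates on
\[
\mathcal B=\bigl\{\|\Sigma-\Sigma_0\|_F\le C\sqrt{p\log n/n}\bigr\}.
\]
The radius of $\mathcal B$ is $o(\tau_0)$. If $\Sigma=I_p+gg^\top\in\mathcal B$, then $\min\|g\mp g_0\|=o(\tau_0)$. So $0<|g_r|\le2\epsilon\tau_0$ for all $r$, once $n$ is large. Up to a null set, a configuration in $\mathcal B$ of rank at most one is therefore of one of two types. Either the two columns are merged (event $\mathcal B_1$), or exactly one of them is zero (event $\mathcal B_2$).

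Fix $(\lambda_1,\lambda_2)$ and compare prior densities at such a vector $g$. Merged columns give $g$ the slab variance $(\lambda_1+\lambda_2)\tau_0^2$. Keeping the column with the smaller $\lambda_i$ and setting the other to zero gives the slab variance $\min(\lambda_1,\lambda_2)\tau_0^2$, at the cost of a factor $\alpha\pi_0^p$. The truncation is inactive in both cases, because $2\epsilon<\underline\lambda^{1/2}$. The second density divided by the first is at least
\[
\alpha\bigl(\pi_0\sqrt2\,e^{-2\epsilon^2/\underline\lambda}\bigr)^p\ge\alpha .
\]
The likelihoods agree, so $\Pi(\mathcal B_1\mid Y)\le\Pi(\mathcal B_2\mid Y)/\alpha$.

On $\mathcal B_2$, replace the zero atom by $ae_r$, where $e_r$ is any coordinate vector and $0<|a|\le n^{-1/2}$. The prior mass of these atoms is at least a constant times $p\,n^{-1/2}/\tau_0\asymp n^{1/10}$ times that of the zero atom. The replacement increases $\Sigma$ in the positive semidefinite order, so the quadratic term of the log-likelihood does not decrease. Since $\Sigma\succeq I_p$, the determinant grows by a factor of at most $1+\overline\lambda/n$. The likelihood is thus multiplied by at least $e^{-\overline\lambda/2}$. Hence $\Pi(\mathcal B_2\mid Y)=O(n^{-1/10})$ for every data set, and the result follows.
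\end{proof}

Truncating each $\lambda_i$ ties the range of a cluster's variance to its size, which makes an almost empty cluster useful. Assumption~\ref{ass:range} removes this tie.

\section{Discussion}
\label{sec:discussion}

\subsection*{Theoretical findings}

For pervasive factors, the posterior number of factors balances two terms. An extra column costs $\frac12n\log n$ in log marginal likelihood, and it gains $p$ times the improvement in the fit to the distribution of the loadings. Below the threshold the cost dominates and the posterior finds the rank. Above it, the posterior reports how many prior columns are worth combining to imitate that distribution. Merging equal loading columns does not address this, since the surplus columns have different loadings. The symptom is a small singular value in the sampled score matrix, and Theorem~\ref{thm:cure} shows that excluding such scores is enough to recover the rank.

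\subsection*{Limitations}

The true rows are i.i.d.\ with finite divergence from the prior. This excludes factors supported on $o(p)$ variables, discrete non-zero loadings, and exactly equal $\psi_{0r}$ under a continuous prior $H$. The lower bounds on the posterior rank need no lower bound on $w$ or $v$, but the exact limit of $K$ does. When $\K_\beta$ has several points, as for Gaussian priors with $\beta=0$, we do not determine which one is selected. Theorem~\ref{thm:cure} concerns the rank and makes no claim about $\Sigma$.

The results are asymptotic, and the terms we discard include some of order $n$. At $n=97$ these are not small compared with $n\log n$, so the numerical comparison in Remark~\ref{rem:one} is only indicative. We do not claim to explain the particular ranks reported by \citet{bb2026}, or their dependence on the slab variance.

\subsection*{Future work}

The calculation in Section~\ref{sec:intro} suggests a similar threshold for sparse factors under an adaptive spike mass, with the number of non-zero loadings in place of $p$. It would also be useful to know how fast $K$ grows when the dictionary is unbounded, and how long standard samplers take to reach the split configurations.

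\appendix
\section{Proofs of the Auxiliary Lemmas}
\label{app}

\subsection{Proof of Lemma~\ref{lem:lift}}

The law $\mu_{A,w}$ is a finite mixture of the laws of $A_S\xi_S$. Each of these has a density with respect to Lebesgue measure on the column space of $A_S$, where Lebesgue measure on $\{0\}$ means a point mass. This density is bounded above, as one sees by choosing a basis among the columns of $A_S$ and conditioning on the other coordinates. It is bounded below by $ce^{-C\|t\|^2}$, since $s$ dominates a multiple of a normal density.

Lebesgue measures on distinct subspaces are mutually singular. So if two such mixtures $\mu$ and $\tilde\mu$ involve the same subspaces, then they are equivalent and
\begin{equation}
\label{eq:compare}
\Bigl|\log\frac{d\mu}{d\tilde\mu}(t)\Bigr|\le C(1+\|t\|^2).
\end{equation}
Since $\nu$ has a finite second moment, $\KL(\nu\,\|\,\mu)$ is finite if and only if $\KL(\nu\,\|\,\tilde\mu)$ is. This proves the first assertion.

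For the second, choose a normal density $\tilde s\le C's$. Let $\tilde\Gamma_w$ and $\tilde\mu_{A,w}$ be the laws defined with the slab $\tilde s$. By \eqref{eq:compare}, $\KL(\nu\,\|\,\tilde\mu_{A,w})<\infty$. Let $\tilde\rho$ be the corresponding canonical lift. For small $t>0$, the entropy inequality gives
\[
t\int\|f\|^2d\tilde\rho\le\KL(\tilde\rho\,\|\,\tilde\Gamma_w)+\log\int e^{t\|f\|^2}d\tilde\Gamma_w<\infty .
\]
Also $\KL(\tilde\rho\,\|\,\Gamma_w)\le\KL(\tilde\rho\,\|\,\tilde\Gamma_w)+k\log C'<\infty$.

Let $\rho_0$ be the canonical lift for the original slab. For integers $i\ge1$, put $g_i(t)=\rho_0(\|f\|>i\mid Af=t)$ and
\[
d\rho_i=1\{\|f\|\le i\}\,d\rho_0+g_i(Af)\,d\tilde\rho .
\]
Under $\rho_i$, the vector $Af$ has law $(1-g_i)\nu+g_i\nu=\nu$, and $f$ has a finite second moment. Since $g_i\to0$ $\nu$-almost everywhere, $d\rho_i/d\Gamma_w\to d\rho_0/d\Gamma_w$ almost everywhere. These densities are dominated by $\phi=d(\rho_0+\tilde\rho)/d\Gamma_w$, and $\phi\log_+\phi$ is $\Gamma_w$-integrable. By dominated convergence, $\KL(\rho_i\,\|\,\Gamma_w)\to\KL(\rho_0\,\|\,\Gamma_w)=\KL(\nu\,\|\,\mu_{A,w})$. \qed

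\subsection{Proof of Lemma~\ref{lem:small}}

The columns of $\Theta$ have norm at most one. So $\sigma_{d+1}(\Theta_S)\le t$ implies $\det(\Theta_S^\top\Theta_S)\le l^dt^{2(l-d)}$. The lengths and directions of the $Z_j$ are independent. Applying Gram--Schmidt to the directions gives
\[
\det(\Theta_S^\top\Theta_S)=\prod_{i=2}^lW_i\ \prod_{j\in S}\min\bigl(1,\|Z_j\|^2/n\bigr),
\]
where all factors are independent and $W_i\sim\text{Beta}\bigl(\frac{n-i+1}2,\frac{i-1}2\bigr)$. Put $a=(n-l)/2$, and let $\mathrm B$ denote the beta function. Then
\[
\E W_i^{-a}=\frac{\mathrm B\bigl(\frac{l-i+1}2,\frac{i-1}2\bigr)}{\mathrm B\bigl(\frac{n-i+1}2,\frac{i-1}2\bigr)}=O\bigl(n^{(i-1)/2}\bigr).
\]
By Stirling's formula,
\[
\E\min\bigl(1,\|Z_j\|^2/n\bigr)^{-a}\le1+\Bigl(\frac n2\Bigr)^a\frac{\Gamma(l/2)}{\Gamma(n/2)}\le e^{Cn}.
\]
Markov's inequality applied to $\det(\Theta_S^\top\Theta_S)^{-a}$ completes the proof. \qed

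\end{document}
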